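\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\def\rbb{\mathbb{R}}
\def\half{\frac{1}{2}}
\def\Hc{\mathcal{H}}
\def\Wc{\mathcal{W}}
\def\Ac{\mathcal{A}}
\def\Mc{\mathcal{M}}
\def\Uc{\mathcal{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Two Mode Nonlinear Direct Coupling Coherent Quantum Observer for Any Number of Commuting Conserved Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the order of a direct coupling quantum observer can be reduced. The plant is a closed linear quantum system with $m$ independent, commuting and conserved outputs, a setting in which Petersen and Huntington obtained a linear observer of order $2\lceil m/2\rceil$. We keep the form of their observer, including its positive definite Hamiltonian matrix, but allow its gain and outputs to be polynomials in the observer variables. Two modes and polynomials of degree $O(m)$ then give exact time averaged convergence for every $m$. Within this class, one mode suffices only if $m\le2$. For outputs of degree at most $r$, with $r$ odd and $m\ge6^r$, the least order is within a factor of five of $rm^{1/r}$. In contrast, a classical Hamiltonian observer with an equilibrium and smooth outputs needs order at least $m$.
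\end{abstract}

\section{Introduction}\label{sec:intro}
A coherent quantum observer is a quantum system whose variables come to represent those of a quantum plant without any measurement being made; e.g., see \cite{MJ12}. In the direct coupling approach of Petersen \cite{P14}, the plant and the observer interact through a Hamiltonian, and the observer outputs converge in time average. This approach has been developed for observer networks \cite{P15}, optical implementations \cite{PH16a}, oscillatory plants \cite{P17} and mean square criteria \cite{VP18}. The observers in all of these papers are linear.

The order of an observer is twice its number of modes. To estimate $m$ commuting conserved variables, the paper \cite{P14} uses order $2m$. Petersen and Huntington \cite{PH16} reduced this to $2\lceil m/2\rceil$, which is the lowest order we know of in the literature. Each quadrature of their observer carries one plant variable. One might expect this to be optimal even among nonlinear observers, since a classical system at rest cannot display more numbers than it has coordinates. Theorem~\ref{T5} makes this precise for classical observers with an equilibrium.

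In this paper we show that quantum observers are not subject to this limit. We take the observer of \cite{PH16} and let its gain matrix and its outputs be polynomials in the observer variables. The Hamiltonian remains time invariant, the observer Hamiltonian matrix remains positive definite, the estimated variables are undisturbed, and no initial state has to be prepared. The coupling, however, is nonlinear and contains terms quadratic in the estimated variables. In this class, the least order is exactly two for $m\le2$ and exactly four for all $m\ge3$ (Theorems~\ref{T1} and~\ref{T4}). The observer of order four uses polynomials of degree $O(m)$. If the output degree is limited to an odd number $r$ and $m\ge6^r$, the least order lies between $\frac15rm^{1/r}$ and $5rm^{1/r}$ (Theorems~\ref{T2} and~\ref{T3}). Within the class, quadratic outputs give no improvement on \cite{PH16}, while cubic outputs give order $\Theta(m^{1/3})$.

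The constructions use the commuting quadratures of a pair of modes, as in the quantum mechanics free subsystems of Tsang and Caves \cite{TC12} and the plant of \cite{P17}. As in frequency multiplexing, different variables are placed on different harmonics of a rotating carrier. The difficulty is that the amplitude of the carrier is unknown, and classically it may be zero. We overcome this by writing the identity operator as a sum of commutators with two consecutive powers of the carrier. The commutators with a single power are described by the theory of traces on generalized Weyl algebras; see \cite[Corollary 2.4]{EKRS}. Our lower bounds use the value of the Weyl symbol at the origin, which is the supertrace studied in \cite{PU05}, and the method of weighted leading terms from \cite{D68}.

\section{Quantum Systems}
We use the conventions of \cite{PH16}. A system of order $n$ has a vector of observables $x=(q_1,p_1,\ldots,q_{n/2},p_{n/2})^T$ with
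\[
[x,x^T]=2i\Theta,\quad \Theta={\rm diag}(J,\ldots,J),\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
These operators act on the Schwartz space, with $p_a=-2i\,\partial/\partial q_a$. Under a Hamiltonian $\Hc$, an operator evolves according to $\dot X=i[\Hc,X]$. For $\Hc=\half x^TRx$, this gives $\dot x=2\Theta Rx$.

We need some standard facts about polynomials in $x$; e.g., see \cite{F89}. Each is the symmetrized form of a unique ordinary polynomial, its \emph{Weyl symbol}, whose degree is called the degree of the operator. The operator is symmetric if and only if its symbol is real. Linear symplectic changes of variables act on symbols by substitution. The commutator of the operators with symbols $F$ and $G$ has the symbol
\begin{equation}\label{moyal}
2\sum_{\nu\ {\rm odd}}\frac{i^\nu}{\nu!}
\Big(\sum_{a,b}\Theta_{ab}\partial_{x_a}\partial_{y_b}\Big)^{\nu}F(x)G(y)\Big|_{y=x}.
\end{equation}

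The quantum plant has variables $x_p$, Hamiltonian $\Hc_p=\half x_p^TR_px_p$, and a vector $z_p=C_px_p$ of $m\ge1$ variables to be estimated. Throughout the paper we assume that
\begin{equation}\label{plant}
C_p\Theta_pR_p=0,\quad C_p\Theta_pC_p^T=0,\quad {\rm rank}\,C_p=m.
\end{equation}
Thus the components of $z_p$ are conserved, commute with each other, and are independent. Every plant in \cite{PH16} satisfies (\ref{plant}), because the condition $C_p(sI-\Theta_p)^{-1}R_p\equiv0$ imposed there implies $C_p\Theta_pR_p=0$.

\section{Direct Coupling Coherent Quantum Observers with Polynomial Gain}
Let $x_o$ be the vector of $n_o$ observer variables. In \cite{PH16}, the sum of the observer and coupling Hamiltonians is $\half x_o^TR_ox_o+x_o^T\beta z_p$, where $R_o>0$. This equals $\half\tilde x_o^TR_o\tilde x_o$ with $\tilde x_o=x_o+R_o^{-1}\beta z_p$, apart from a function of $z_p$ which affects neither $z_p(t)$ nor $x_o(t)$. We now allow the gain $R_o^{-1}\beta$ to depend on $x_o$.

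Let $\Wc$ be the complex algebra of polynomials in $x_o$. Consider a real matrix $R_o>0$, an $n_o\times m$ matrix $B$ and an $m$-vector $Y$, where the entries of $B$ and $Y$ are symmetric elements of $\Wc$. These define
\begin{equation}\label{aug}
\tilde x_o=x_o+Bz_p,\quad
\Hc_a=\Hc_p+\tfrac12\tilde x_o^TR_o\tilde x_o,\quad z_o=Y.
\end{equation}
Note that the outputs involve only observer variables.

\begin{definition}\label{D1}
The triple $(R_o,B,Y)$ is a \emph{polynomial gain observer} of order $n_o$ if the following conditions hold.

(a) The substitution $x_o\mapsto\tilde x_o$ is canonical: $[\tilde x_o,\tilde x_o^T]=2i\Theta_o$, and $x_o$ is a polynomial in $\tilde x_o$ and $z_p$.

(b) Under the Hamiltonian $\Hc_a$,
\begin{equation}\label{conv}
\lim_{T\to\infty}\frac1T\int_0^T(z_p(t)-z_o(t))\,dt=0.
\end{equation}
The \emph{gain degree} and the \emph{output degree} are the largest degrees of the entries of $B$ and of $Y$ respectively.
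\end{definition}

To specify the sense of the limit, we solve the Heisenberg equations. By (\ref{plant}), the components of $z_p$ act as independent central indeterminates in the algebra $\Wc[z_p]$. By (a), there is a surjective homomorphism $\sigma$ of this algebra which fixes $z_p$ and sends $x_o$ to $\tilde x_o$. Replacing $z_p$ by $z\in\rbb^m$ gives a surjective homomorphism $\sigma_z$ of $\Wc$. Since $\Wc$ is a simple algebra, each $\sigma_z$ is an automorphism, and hence so is $\sigma$.

Let $\Phi_t$ be the evolution under $\Hc_o=\half x_o^TR_ox_o$, which fixes $z_p$ and sends $x_o$ to $e^{2\Theta_oR_ot}x_o$. We have $\Hc_a=\Hc_p+\sigma(\Hc_o)$, and $\Hc_p$ commutes with $\Wc[z_p]$. Therefore
\begin{equation}\label{sol}
z_p(t)=z_p,\qquad z_o(t)=\sigma\Phi_t\sigma^{-1}(Y).
\end{equation}
Thus $z_o(t)$ is a polynomial of bounded degree in the initial variables. Since $R_o>0$, its coefficients are finite sums of sinusoids and constants. As in \cite{PH16}, the limit (\ref{conv}) is taken for each coefficient function. It then also holds in norm on every Schwartz vector, with error $O(1/T)$.

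Writing $\Mc=\lim_{T\to\infty}\frac1T\int_0^T\Phi_t\,dt$, we see from (\ref{sol}) that (b) is equivalent to
\begin{equation}\label{crit}
\Mc\sigma_z^{-1}(Y_j)=z_j,\quad z\in\rbb^m,\quad j=1,\ldots,m.
\end{equation}
For example, (\ref{crit}) holds if $B$ is constant, $Y=C_ox_o$ and $-C_oB=I$. This is the observer of \cite{PH16}.

\section{Constructing Reduced Order Observers with Polynomial Gain}\label{sec:con}
\subsection{A General Construction}
We first reduce the design problem to two commutator conditions. Consider an observer with $k$ pairs of modes, so that $n_o=4k$. For $s=1,\ldots,k$, define
\begin{gather*}
w_s=q_{2s-1}+iq_{2s},\qquad D_s=\tfrac14(p_{2s}+ip_{2s-1}),\\
L_s=\tfrac12(q_{2s-1}p_{2s}-q_{2s}p_{2s-1}).
\end{gather*}
Operators with different indices commute, and direct calculation gives
\begin{gather*}
[D_s,w_s]=1,\quad [L_s,w_s]=w_s,\quad [L_s,D_s]=-D_s,\\
[D_s,w_s^*]=[D_s,D_s^*]=[w_s,w_s^*]=0.
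\end{gather*}
Let $\Ac\subset\Wc$ be the algebra generated by the $w_s$ and $D_s$. By the second line, every element of $\Ac$ commutes with the adjoint of every element of $\Ac$.

We say that $X$ has \emph{charge} $\alpha\in\mathbb{Z}^k$ if $[L_s,X]=\alpha_sX$ for all $s$. Charges add under multiplication. Every $X\in\Ac[z_p]$ is a sum of components of definite charge, and we write $\langle X\rangle$ for the component of charge zero.

Let $2\mu\ge m$. Suppose that $f_1,\ldots,f_\mu$ are polynomials in a common set of mutually commuting linear combinations of the $w_s$ and $D_s$. Suppose also that $W_1,\ldots,W_\mu\in\Ac$ satisfy, for all choices of indices,
\begin{align}
\langle[W_j,f_a]\rangle&=\delta_{ja},\label{c1}\\
\langle[\cdots[[W_j,f_{a_1}],f_{a_2}],\ldots,f_{a_n}]\rangle&=0,\quad n\ge2.\label{c2}
\end{align}
Put $\zeta_j=z_{p,2j-1}+iz_{p,2j}$, where components of $z_p$ beyond the $m$th are taken to be zero, and let
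\[
f=\sum_{j=1}^\mu\zeta_jf_j,\qquad U=e^{f-f^*}.
\]
The real and imaginary parts of the given linear combinations, together with $z_p$, are mutually commuting quadratures. After a linear symplectic change of variables, $U$ is therefore multiplication by $e^{i\phi}$ for a real polynomial $\phi$. In particular, it is unitary and preserves the Schwartz space.

The entries of $[f-f^*,x_o]$ are polynomials in the same quadratures, and so they commute with $f-f^*$. Hence
\begin{equation}\label{gain}
\tilde x_o:=Ux_oU^*=x_o+[f-f^*,x_o].
\end{equation}
The last term is symmetric and linear in $z_p$, and it defines the gain $B$. Reversing its sign gives $U^*x_oU$. Thus condition (a) holds, with $\sigma(X)=UXU^*$.

Since $f^*$ commutes with $\Ac[z_p]$, we have
\[
\sigma^{-1}(W_j)=W_j+[W_j,f]+\tfrac1{2!}[[W_j,f],f]+\cdots.
\]
The sum is finite because two commutators with $f$ annihilate each generator of $\Ac$. If, in addition, $\langle W_j\rangle=0$, then (\ref{c1}) and (\ref{c2}) give
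\begin{equation}\label{neutral}
\langle\sigma^{-1}(W_j)\rangle=\zeta_j.
\end{equation}

It remains to choose $R_o$ so that the other components average to zero. Let the integer $N\ge2$ exceed the degree in $x_o$ of every $\sigma^{-1}(W_j)$, and define $R_o$ by
\begin{equation}\label{Ho}
\Hc_o=N^kE+\sum_{s=1}^kN^{s-1}L_s,\qquad E=\tfrac14x_o^Tx_o.
\end{equation}
The symbols satisfy $\sum_s|L_s|\le E$, and so $R_o>0$.

The maps $[E,\cdot]$ and $[L_s,\cdot]$ commute. On linear polynomials they are diagonalizable with eigenvalues in $\{0,\pm1\}$. On polynomials of degree less than $N$, they are therefore simultaneously diagonalizable with integer eigenvalues $\alpha_0,\alpha_1,\ldots,\alpha_k$ of modulus less than $N$. Under $\Phi_t$, a joint eigenvector oscillates at the integer frequency
\[
N^k\alpha_0+\sum_{s=1}^kN^{s-1}\alpha_s.
\]
If the charge is nonzero, then so is this frequency, because the first nonzero entry of the charge is not divisible by $N$. It now follows from (\ref{neutral}) that the average of $\sigma\Phi_t\sigma^{-1}(W_j)$ over $[0,2\pi]$ is $\zeta_j$.

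As outputs, we take the first $m$ of the operators
\[
Y_{2j-1}=\tfrac12(W_j+W_j^*),\qquad Y_{2j}=\tfrac1{2i}(W_j-W_j^*).
\]
The evolution preserves adjoints. Hence $z_o(t)$ has period $2\pi$ and satisfies the operator identity
\begin{equation}\label{exact}
\frac1{2\pi}\int_0^{2\pi}z_o(t)\,dt=z_p,
\end{equation}
which implies (\ref{conv}). Also $\Hc_a=U(\Hc_p+\Hc_o)U^*$. Thus $\Hc_a$ is essentially self-adjoint on the Schwartz space, its unitary group implements (\ref{sol}), and it is nonnegative if $R_p\ge0$. We summarize the construction as follows.

\begin{lemma}\label{L1}
Consider a plant satisfying (\ref{plant}) with $m\le2\mu$. Let $f_1,\ldots,f_\mu$ be polynomials in a common set of commuting linear elements of $\Ac$. Let $W_1,\ldots,W_\mu\in\Ac$ satisfy $\langle W_j\rangle=0$, (\ref{c1}) and (\ref{c2}). Then the plant has a polynomial gain observer of order $4k$ which satisfies (\ref{exact}). Its gain degree is at most $\max_j\deg f_j-1$ and its output degree is at most $\max_j\deg W_j$.
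\end{lemma}

\subsection{An Observer with Two Modes}\label{sec:two}
Let $k=1$ and drop the index $s$. For each $l\ge2$, we will find $V_l,\hat V_l\in\Ac$, of charges $-l$ and $-l-1$ respectively, such that
\begin{equation}\label{unit}
[V_l,w^l]+[\hat V_l,w^{l+1}]=1.
\end{equation}

For $l,\nu\ge0$, put $P_{l,\nu}=w^lD^{l+\nu}w^\nu/(l+\nu)!$. Define a linear map $\Lambda:\rbb[y]\to\Ac$ by $\Lambda(y^\nu)=P_{0,\nu}$. The relation $[D^{n+1},w]=(n+1)D^n$ gives $P_{l+1,\nu}=P_{l,\nu+1}-P_{l,\nu}$. By induction on $l$, it follows that $P_{l,\nu}=\Lambda(y^\nu(y-1)^l)$. Therefore
\begin{equation}\label{ideal}
\Big[\frac{D^{l+\nu}w^\nu}{(l+\nu)!},w^l\Big]=P_{0,l+\nu}-P_{l,\nu}=\Lambda(y^\nu F_l),
\end{equation}
where $F_l(y)=y^l-(y-1)^l$ has degree $l-1$.

The polynomials $F_l$ and $F_{l+1}$ are coprime, since $F_{l+1}-yF_l=(y-1)^l$ and $F_l(1)=1$. The Euclidean algorithm therefore gives real numbers $c_\nu,\hat c_\nu$ with
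\[
F_l\sum_{\nu=0}^{l-1}c_\nu y^\nu+F_{l+1}\sum_{\nu=0}^{l-2}\hat c_\nu y^\nu=1.
\]
Applying $\Lambda$ and using (\ref{ideal}), we obtain (\ref{unit}) with
\[
V_l=\sum_{\nu=0}^{l-1}c_\nu\frac{D^{l+\nu}w^\nu}{(l+\nu)!},\quad
\hat V_l=\sum_{\nu=0}^{l-2}\hat c_\nu\frac{D^{l+1+\nu}w^\nu}{(l+1+\nu)!}.
\]
Both operators have degree at most $3l-2$.

Now let $\mu=\lceil m/2\rceil$. For $j=1,\ldots,\mu$, put $l_j=2\mu+2j-2$ and
\begin{equation}\label{design1}
f_j=w^{l_j}+w^{l_j+1},\qquad W_j=V_{l_j}+\hat V_{l_j}.
\end{equation}
Clearly $\langle W_j\rangle=0$. The exponents in the $f_j$ are the distinct integers $2\mu,\ldots,4\mu-1$. Thus $[W_j,f_a]$ has no component of charge zero if $a\ne j$, and for $a=j$ this component is given by (\ref{unit}). This proves (\ref{c1}). Every component of the repeated commutator in (\ref{c2}) has charge at least $2(2\mu)-(4\mu-1)=1$, which proves (\ref{c2}). Finally, $l_j\le4\mu-2\le2m$. Lemma~\ref{L1} now yields our main result.

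\begin{theorem}\label{T1}
Every plant satisfying (\ref{plant}) has a polynomial gain observer of order four, whatever the value of $m$. This observer has gain degree at most $2m$ and output degree at most $6m$. It leaves $z_p$ constant and satisfies (\ref{exact}).
\end{theorem}

\begin{remark}
The term $N^kE$ in (\ref{Ho}) is needed only to make $R_o$ positive definite. If it is omitted in the design (\ref{design1}), then (\ref{exact}) still holds, and
\[
\Hc_a=\Hc_p+L-wf'(w)-(wf'(w))^*.
\]
Hence the coupling can be made linear in $z_p$, at the cost of an indefinite $R_o$.
\end{remark}

\subsection{An Observer of Bounded Degree}
Let $r$ be odd, let $b$ be a positive integer, and divide $k=rb$ indices into $r$ groups of size $b$. For each of the $\mu=b^r$ tuples $S=(s_1,\ldots,s_r)$, with $s_a$ in the $a$th group, define
\begin{equation}\label{design2}
\begin{split}
f_S&=w_{s_1}\prod_{a=2}^r(D_{s_a}+w_{s_a}),\\
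W_S&=D_{s_1}\prod_{a=2}^r(D_{s_a}-w_{s_a}).
\end{split}
\end{equation}
The linear factors of all the $f_S$ commute, and $\langle W_S\rangle=0$. In an $n$-fold commutator as in (\ref{c2}), the entries of the charge in the first group sum to $n-1>0$. Hence (\ref{c2}) holds.

If $S\ne S'$, some index occurs in $S$ but not in $S'$. Every component of $[W_S,f_{S'}]$ has charge $\pm1$ at that index, and so $\langle[W_S,f_{S'}]\rangle=0$. For $S=S'$, we use
\begin{align*}
\langle(D_s-w_s)(D_s+w_s)\rangle&=1,\\
\langle(D_s+w_s)(D_s-w_s)\rangle&=-1.
\end{align*}
Since $r$ is odd, these give
\[
\langle[W_S,f_S]\rangle=D_{s_1}w_{s_1}-(-1)^{r-1}w_{s_1}D_{s_1}=1.
\]
Thus (\ref{c1}) holds and Lemma~\ref{L1} applies again.

\begin{theorem}\label{T2}
Let $r$ be odd and let $b$ be an integer with $2b^r\ge m$. Every plant satisfying (\ref{plant}) has a polynomial gain observer of order $4rb$ which satisfies (\ref{exact}), with gain degree at most $r-1$ and output degree at most $r$.
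\end{theorem}

\section{Lower Bounds on the Observer Order}
\subsection{Observers of Bounded Degree}
Consider any polynomial gain observer. In this section, we identify operators with their symbols. For $z\in\rbb^m$, write $Bz=2\Theta_oG$. The terms linear in $z$ in condition (a) give
\[
[x_{o,a},(Bz)_b]=[x_{o,b},(Bz)_a].
\]
By (\ref{moyal}), $[x_o,F]=2i\Theta_o\nabla F$, so this says that the Jacobian of $G$ is symmetric. Hence there is a real polynomial $K_z$, linear in $z$ and vanishing at the origin, with
\begin{equation}\label{K}
Bz=2\Theta_o\nabla K_z=i[K_z,x_o].
\end{equation}
The derivative of $\sigma_{\epsilon z}$ at $\epsilon=0$ is a derivation of $\Wc$. It agrees with $i[K_z,\cdot]$ on the generators, and hence on all of $\Wc$.

Let $\tau(X)$ be the value of the symbol of $X$ at the origin. Since $\Phi_t$ acts on symbols by linear substitution, $\tau\Mc=\tau$. We apply $\tau$ to (\ref{crit}) at the point $\epsilon z$ and differentiate at $\epsilon=0$. This gives
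\begin{equation}\label{pair}
z_j=-i\tau([K_z,Y_j]).
\end{equation}
By (\ref{moyal}), the right side is a sum over odd $\nu$ of bilinear pairings between the homogeneous parts of degree $\nu$ of $K_z$ and $Y_j$.

Let $r$ be odd. If the gain degree is at most $r$, or the output degree is at most $r+1$, then only $\nu\le r$ can contribute. By (\ref{pair}), $z$ is then determined by the parts of $K_z$ of odd degree at most $r$. These parts depend linearly on $z$, and counting dimensions gives
\begin{equation}\label{count}
m\le\sum_{\nu\le r,\ \nu\ {\rm odd}}\binom{n_o+\nu-1}{\nu}\le\binom{n_o+r}{r}.
\end{equation}
The last quantity is at most $(e(n_o+r)/r)^r$, so that $n_o\ge r(m^{1/r}/e-1)$. If $m\ge6^r$, this is at least $\frac15rm^{1/r}$. In the same range, Theorem~\ref{T2} with $b=\lceil m^{1/r}\rceil$ gives order at most $5rm^{1/r}$. These bounds establish the next theorem.

\begin{theorem}\label{T3}
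Consider a plant satisfying (\ref{plant}) and let $r$ be odd. Every polynomial gain observer with gain degree at most $r$, or with output degree at most $r+1$, satisfies (\ref{count}). If $m\ge6^r$, the least order under either restriction lies between $\frac15rm^{1/r}$ and $5rm^{1/r}$. The same is true under the restriction that the output degree is at most $r$.
\end{theorem}

For $r=1$, the first inequality in (\ref{count}) is $m\le n_o$. Thus the order in \cite{PH16} is optimal among polynomial gain observers with affine gain, and among those with outputs of degree at most two. We also note that, for outputs of degree at most $r$, the bound $m\le\binom{n_o+r}{r}$ holds for any Hamiltonian which conserves $z_p$ and achieves (\ref{conv}). Indeed, a linear relation among the outputs would pass to their time averages. Hence the rate $m^{1/r}$ cannot be improved by leaving the class (\ref{aug}).

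\subsection{Observers with One Mode}
We now show that $n_o=2$ forces $m\le2$, with no restriction on the degrees. Write $x_o=(q,p)^T$.

\emph{Step 1: the form of the gain.} Fix $z$ and let $K$ be $K_z$ with its linear terms deleted. Suppose that $K\neq0$, and let $n\ge2$ be its degree. We claim that $K$ is a polynomial in a single linear form.

The terms quadratic in $z$ in condition (a) give $[\partial_qK,\partial_pK]=0$. Assign positive weights to $q$ and $p$, and let $K^\circ$ be the part of $K$ of highest weight. The terms of highest possible weight in (\ref{moyal}) give
\begin{equation}\label{hess}
K^\circ_{qq}K^\circ_{pp}-(K^\circ_{qp})^2=0.
\end{equation}
With equal weights, $K^\circ=p^n\varphi(q/p)$ and (\ref{hess}) becomes $n\varphi\varphi''=(n-1)(\varphi')^2$. Thus $|\varphi|^{1/n}$ is locally affine, and $K^\circ$ is a multiple of the $n$th power of a real linear form. After a symplectic change of variables, this form is $q$.

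Suppose that $K$ still involves $p$. Give $q$ weight one, and give $p$ the least weight $\lambda$ for which a monomial of $K$ containing $p$ has weight $n$. Then $\lambda>1$, and the new $K^\circ$ contains both $q^n$ and a monomial involving $p$.

Let $q^ap^b$ be the monomial of $K^\circ$ with the largest $b$. The coefficient of $q^{2a-2}p^{2b-2}$ in (\ref{hess}) is a nonzero multiple of $ab(1-a-b)$. Since $b\geq1$ and $a+b\ge2$, we must have $a=0$ and $b\ge2$. Next let $q^{a'}p^{b'}$ be the monomial of $K^\circ$ with the least positive $a'$. Then $a'=\lambda(b-b')>1$. The coefficient of $q^{a'-2}p^{b+b'-2}$ in (\ref{hess}) is a nonzero multiple of $a'(a'-1)b(b-1)\ne0$. This contradiction proves the claim.

In particular, the Hessian determinant of every $K_z$ vanishes. Suppose that two of the $K_z$ had nonzero nonlinear parts $\chi_1(\ell_1)$ and $\chi_2(\ell_2)$, with $\ell_1,\ell_2$ independent linear forms. Their sum is again one of the $K_z$, but its Hessian determinant would be a nonzero multiple of $\chi_1''(\ell_1)\chi_2''(\ell_2)\neq0$. Hence one linear form serves for all $z$, and we may assume that
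\begin{equation}\label{normal}
K_z=\xi(z)p+\chi_z(q),
\end{equation}
where $\xi$ is a linear functional.

A further change of variables $(q,p)\mapsto(cq,c^{-1}p+c'q)$ preserves the form (\ref{normal}) and makes $R_o$ a multiple of the identity. Then $\Mc$ averages symbols over circles centred at the origin. It annihilates monomials which are odd in $q$ or in $p$, and it is injective on even polynomials in $q$. Also, for an even polynomial $h(q)$,
\begin{equation}\label{virial}
\Mc(hp^2)=\Mc\Big(q\int_0^qh\Big).
\end{equation}
Indeed, the difference of the two arguments is the derivative of $p\int_0^qh$ along the rotation $p\partial_q-q\partial_p$.

\emph{Step 2: reduction to momentum shifts.} Suppose that $m\ge3$, and choose a two dimensional subspace $Z\subset\ker\xi$. For $z\in Z$, (\ref{K}) shows that $\sigma_z^{-1}$ is the automorphism
\[
S_u:\ q\mapsto q,\quad p\mapsto p+u(q),
\]
with $u=u_z=2\chi_z'$. The linear map $z\mapsto u_z$ is injective on $Z$, because $\sigma_z$ determines $z$ by (\ref{crit}). Its image $\Uc$ is therefore two dimensional. Each output $X=Y_j$ satisfies
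\begin{equation}\label{shear}
\Mc S_u(X)=c(u),\qquad u\in\Uc,
\end{equation}
where $c$ is the linear functional $c(u_z)=z_j$.

We will show that $c(u)$ is a constant multiple of $u(0)$. This gives a contradiction, since some nonzero $z\in Z$ has $u_z(0)=0$, and all of its coordinates would then vanish.

We need the action of $S_u$ on symbols. The operator with symbol $g(q)p^l$ is $(-i\partial_t)^le^{itp/2}g(q)e^{itp/2}$ at $t=0$, where $e^{itp/2}$ is translation by $t$. Also $S_u(X)=e^{-i\phi/2}Xe^{i\phi/2}$ with $\phi'=u$. Thus $S_u$ multiplies the middle factor $g(q)$ by $e^{i(\phi(q+t)-\phi(q-t))/2}$. It follows that $S_u(gp^l)$ has the symbol
\begin{align}
&g\,(-i\partial_t)^l\,e^{i(t(p+u)+t^3u''/3!+t^5u^{(4)}/5!+\cdots)}\big|_{t=0}\nonumber\\
&\quad=g\Big((p+u)^l-\binom l3u''(p+u)^{l-3}+\cdots\Big).\label{expand}
\end{align}
Count $p$, $u$ and each derivative of $u$ as having degree one. Then every term in (\ref{expand}) has degree congruent to $l$ modulo two, and the omitted terms have degree at most $l-4$.

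Write $X=\sum_lg_l(q)p^l$ with real $g_l$. Since $\Mc$ annihilates odd powers of $p$, the expression $\Mc S_u(g_lp^l)$ has the parity of $l$ as a function of $u$. Hence (\ref{shear}) remains true when the terms with even $l$ are deleted. Among all real symbols $X$ which are odd in $p$ and satisfy (\ref{shear}), choose one whose degree $n$ in $p$ is least. If $X=g_1p$, evaluating (\ref{shear}) at the origin gives $c(u)=g_1(0)u(0)$, as required. We may therefore suppose that $n\ge3$ and $g:=g_n\ne0$.

\emph{Step 3: the terms of degree $n$ in $u$.} Since $\Uc$ is closed under scaling, (\ref{shear}) holds separately in each degree in $u$. Let $(\cdot)_e$ denote the even part of a polynomial in $q$. The terms of degree $n$ give $(gu^n)_e=0$. For $u\ne0$, the real rational function
\[
\kappa(q)=u(-q)/u(q)
\]
therefore satisfies $\kappa^n=-g(q)/g(-q)$. Since $n$ is odd, $\kappa$ does not depend on $u$.

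If $\kappa\equiv-1$, then $K_z$ is even for $z\in Z$, and (\ref{pair}) gives $c=0$, as required. If $\kappa\equiv1$, then $g$ is odd and each $u$ is even. In this case $S_u(gp^n)$ is odd in $q$ by (\ref{expand}), so $gp^n$ could be deleted from $X$, contrary to the choice of $n$. We are left with the case
\[
\eta:=1-\kappa^{-2}\not\equiv0.
\]

\emph{Step 4: the terms of degree $n-2$ in $u$.} For nonzero $u\in\Uc$, put
\begin{equation}\label{h}
h=(gu^{n-2})_e=\tfrac12\eta gu^{n-2}\neq0.
\end{equation}
By (\ref{virial}), (\ref{shear}) and (\ref{expand}), the polynomial
\begin{equation}\label{sub}
\binom n2q\int_0^qh-\binom n3(gu^{n-3}u'')_e+(g_{n-2}u^{n-2})_e
\end{equation}
is a constant. Using $u''(-q)=(\kappa u)''(q)$ and $\eta'=2\kappa'\kappa^{-3}$, we find
\begin{align*}
\frac{(gu^{n-3}u'')_e}{h}&=\frac{u''}{u}-\frac{\eta'u'}{\eta u}-\frac{\kappa''}{\kappa^3\eta},\\
\frac{(g_{n-2}u^{n-2})_e}{h}&=\frac{g_{n-2}(q)+\kappa^{n-2}g_{n-2}(-q)}{\eta g}.
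\end{align*}
The only terms on the right which depend on $u$ are $u''/u$ and $\eta'u'/(\eta u)$, and both are $O(q^{-2})$ as $q\to\infty$. Dividing (\ref{sub}) by $h$ therefore gives
\[
\binom n2\frac{q^2}{1+\deg h}+A(q)=O(q),
\]
where the rational function $A$ does not depend on $u$. Hence $\deg h$ is the same for all nonzero $u\in\Uc$, and by (\ref{h}) so is $\deg u$. This is impossible in a two dimensional space of polynomials, since the leading terms of two independent elements can be cancelled.

This excludes the last case, and so $m\le2$. Together with Theorem~\ref{T1} and the observer of \cite{PH16}, this determines the least order.

\begin{theorem}\label{T4}
For a plant satisfying (\ref{plant}), the least order of a polynomial gain observer is two if $m\le2$ and four if $m\ge3$.
\end{theorem}

The lower bound uses the form (\ref{aug}). We do not know whether one mode can estimate three variables under a more general polynomial Hamiltonian.

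\subsection{Classical Observers}
Finally, consider a classical observer with phase space $\rbb^{n_o}$. It has a $C^2$ Hamiltonian $H_z$ for each value $z\in\rbb^m$ of the plant output, and a $C^1$ output map $Y:\rbb^{n_o}\to\rbb^m$. Suppose that $H_z$ has a critical point $x_z$, as it does whenever it attains its minimum.

If the time average of $Y$ equals $z$ from every initial state, then starting at $x_z$ gives $Y(x_z)=z$. If $x_z$ is a strict local minimum, a dense set of initial states is enough for this conclusion. Indeed, conservation of energy keeps nearby trajectories near $x_z$, and so their averages are arbitrarily close to $Y(x_z)$. In either case $Y$ is surjective. For $n_o<m$, however, the image of a $C^1$ map has measure zero. This proves that Theorem~\ref{T1} has no classical counterpart, in the following sense.

\begin{theorem}\label{T5}
Suppose that, for each $z\in\rbb^m$, the $C^2$ Hamiltonian $H_z$ has a critical point and the time average of the $C^1$ output $Y$ equals $z$ from every initial state. Then $n_o\ge m$. If each $H_z$ has a strict local minimum, it suffices to assume convergence from a dense set of initial states.
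\end{theorem}

\section{Illustrative Example}
Consider a network of $m+1$ oscillators in which every entry of $R_p$ equals one. The case $m=2$ gives the plant Hamiltonian used in \cite{PH16}. Let $z_p$ consist of the $m$ differences between the positions of consecutive oscillators. These commute with each other and with the sum of all the plant variables, and so (\ref{plant}) holds.

For $m=2$, the design of Section~\ref{sec:two} can be checked by hand. Here $F_2=2y-1$, $F_3=3y^2-3y+1$ and $(3-6y)F_2+4F_3=1$. This gives
\[
f_1=w^2+w^3,\qquad W_1=\tfrac23D^3-wD^3-\tfrac32D^2.
\]
The identity (\ref{unit}) is the difference of the two relations
\begin{align*}
[\tfrac23D^3,w^3]&=6w^2D^2+12wD+4,\\
[wD^3+\tfrac32D^2,w^2]&=6w^2D^2+12wD+3.
\end{align*}
The gain (\ref{gain}) vanishes at $x_o=0$. A classical observer with this gain, started at the origin, would stay there and register nothing about the plant. The quantum observer recovers $z_p$ through the constants $4$ and $3$, which arise from the ordering of the operators.

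For $m=6$, the same two modes are used with
\[
f=\zeta_1(w^6+w^7)+\zeta_2(w^8+w^9)+\zeta_3(w^{10}+w^{11}),
\]
whereas the observer of \cite{PH16} has three modes. For $m=2000$, that observer has order $2000$. Theorem~\ref{T2} with $r=3$ and $b=10$ gives order $120$, with a quadratic gain and cubic outputs, and Theorem~\ref{T1} gives order four. These comparisons concern the order needed for the criterion (\ref{conv}). The instantaneous outputs of a high degree observer may fluctuate strongly, and we make no claim about the precision with which they can be measured.

\begin{thebibliography}{12}

\bibitem{MJ12}
Z.~Miao and M.~R. James, ``Quantum observer for linear quantum stochastic systems,'' in \emph{Proc. 51st IEEE Conference on Decision and Control}, 2012.

\bibitem{P14}
I.~R. Petersen, ``A direct coupling coherent quantum observer,'' in \emph{Proc. IEEE Multi-conference on Systems and Control}, 2014, arXiv:1408.0399.

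\bibitem{P15}
I.~R. Petersen, ``Time averaged consensus in a direct coupled distributed coherent quantum observer,'' in \emph{Proc. American Control Conference}, 2015, arXiv:1503.01457.

\bibitem{PH16a}
I.~R. Petersen and E.~H. Huntington, ``Implementation of a direct coupling coherent quantum observer including observer measurements,'' in \emph{Proc. American Control Conference}, 2016, arXiv:1603.01436.

\bibitem{P17}
I.~R. Petersen, ``A direct coupling coherent quantum observer for an oscillatory quantum plant,'' 2017, arXiv:1706.06248.

\bibitem{VP18}
I.~G. Vladimirov and I.~R. Petersen, ``Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action,'' 2018, arXiv:1809.00389.

\bibitem{PH16}
I.~R. Petersen and E.~H. Huntington, ``A reduced order direct coupling coherent quantum observer for a complex quantum plant,'' in \emph{Proc. European Control Conference}, 2016, arXiv:1603.04949.

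\bibitem{TC12}
M.~Tsang and C.~M. Caves, ``Evading quantum mechanics: Engineering a classical subsystem within a quantum environment,'' \emph{Physical Review X}, vol.~2, 031016, 2012.

\bibitem{EKRS}
P.~Etingof, D.~Klyuev, E.~Rains, and D.~Stryker, ``Twisted traces and positive forms on quantized Kleinian singularities of type A,'' \emph{SIGMA}, vol.~17, 029, 2021, arXiv:2009.09437.

\bibitem{PU05}
G.~Pinczon and R.~Ushirobira, ``Supertrace and superquadratic Lie structure on the Weyl algebra, and applications to formal inverse Weyl transform,'' \emph{Letters in Mathematical Physics}, vol.~74, pp. 263--291, 2005.

\bibitem{D68}
J.~Dixmier, ``Sur les alg\`ebres de Weyl,'' \emph{Bulletin de la Soci\'et\'e Math\'ematique de France}, vol.~96, pp. 209--242, 1968.

\bibitem{F89}
G.~B. Folland, \emph{Harmonic Analysis in Phase Space}. Princeton University Press, 1989.

\end{thebibliography}
\end{document}
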